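# A short correctness proof for learning from interpretation transition

Claude

*Autonomous unpublished manuscript*

**Abstract** The LF1T algorithm of Inoue, Ribeiro and Sakama learns a ground normal logic program from transitions over a finite Herbrand base. Their main theorem says that, for deterministic transitions and an empty initial program, the output is complete and sound, with either naïve or ground resolution. We prove both versions by one short argument. Among the rules of a run that derive a given atom from a given state, the first comes from the input and the shortest survive to the output. We also prove termination. For ground resolution this assumes that the program is scanned as a list and that no initial rule subsumes another.

**Keywords** learning from interpretation transition · normal logic programs · resolution · subsumption · Inductive Logic Programming

## 1 Introduction

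A logic program $P$ describes a discrete dynamical system: its states are interpretations, and the successor of a state $I$ is $T_P(I)$. Inoue, Ribeiro and Sakama [4] introduced the inverse problem, *learning from interpretation transition*, and applied it to Boolean networks and cellular automata.

The learner receives a set $E$ of pairs $(I,J)$ over a finite Herbrand base, with at most one $J$ for each $I$. It must find a program $P$ with $T_P(I)=J$ for all these pairs. The algorithm **LF1T** of [4] turns each pair into ground rules and simplifies them recursively, by either *naïve* or *ground* resolution. The main theorem of [4] states that, starting from the empty program, the output of either version solves the problem (Theorems 1 and 2 and Corollaries 1 and 2 there).

The argument in [4] identifies naïve resolution with least generalization, follows the program through successive simplifications, and then simulates naïve resolution by ground resolution. Our proof needs none of these steps, and no invariant on the meaning of the intermediate programs. It lists the rules that occur in a run and inspects two entries of the list. It covers both versions at once and determines $T_P$ on every state, for any set of examples and any ground initial program. The complexity estimates of [4] and its non-ground extensions are separate matters, which we do not treat.

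Section 2 fixes notation. Section 3 states the algorithms and contains the whole proof of the main theorem. Section 4 is a supplement on termination, which the correctness proofs in [4] leave implicit. Section 5 compares earlier work, and Section 6 concludes.

## 2 Normal Logic Programs

Let $\mathcal B$ be a finite set of ground atoms. A *literal* is an atom or a negated atom, and $\bar l$ is the complement of the literal $l$. A *rule* $R$ consists of a *head* $h(R)\in\mathcal B$ and a *body* $b(R)$, which is a set of literals read as a conjunction. A *program* is a set of rules. Thus all programs in this paper are ground.

An *interpretation* is a set $I\subseteq\mathcal B$. It satisfies $A$ if $A\in I$, and $\neg A$ if $A\notin I$. The *immediate consequence operator* [1, 11] is given by

$$T_P(I)=\{\,h(R)\mid R\in P,\ I\text{ satisfies every literal of }b(R)\,\}.$$

A rule $R$ *subsumes* a rule $Q$ if $h(R)=h(Q)$ and $b(R)\subseteq b(Q)$. It does so *strictly* if also $R\ne Q$.

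## 3 Learning from 1-Step Transitions

A set $E\subseteq 2^{\mathcal B}\times 2^{\mathcal B}$ is *deterministic* if $(I,J),(I,J')\in E$ implies $J=J'$. This is a standing assumption in [4], and no program can realize $E$ without it. A program $P$ is *complete* for $E$ if $T_P(I)=J$ for all $(I,J)\in E$. It is *sound* for $E$ if $T_P(I)\neq J'$ whenever $(I,J)\in E$ and $J'\ne J$.

### 3.1 Generalization by Naïve and Ground Resolution

We first restate the algorithms of [4]. For an interpretation $I$ and an atom $A$, put

$$R^I_A=\Big(A\leftarrow\bigwedge_{B\in I}B\ \wedge\bigwedge_{C\in\mathcal B\setminus I}\neg C\Big).$$

The body of this rule is satisfied by $I$ and by no other interpretation.

**Definition 1 (resolution)** Suppose that $h(R)=h(Q)$, $l\in b(R)$, $\bar l\in b(Q)$ and

$$b(Q)\setminus\{\bar l\}\ \subseteq\ b(R)\setminus\{l\}. \tag{1}$$

The *ground resolution* $res(R,Q)$ *upon* $l$ is the rule obtained by deleting $l$ from the body of $R$. It is *naïve* if (1) is an equality.

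The variables $P$ and $P_{old}$ below are global. In this section, loops may run in any order.

**Algorithm 1** LF1T$(E,P_0)$

1. $P:=P_0$; $P_{old}:=\emptyset$.
2. For each $(I,J)\in E$ and each $A\in J$, call AddRule$(R^I_A)$.
3. Output $P$.

**Algorithm 2** AddRule$(R)$, with naïve resolution

1. If a rule of $P$ subsumes $R$, add $R$ to $P_{old}$ and return.
2. Move all rules subsumed by $R$ from $P$ to $P_{old}$.
3. Insert $R$ into $P$.
4. For each $Q\in P\cup P_{old}$ with a naïve resolution $res(R,Q)$, add $R$ to $P_{old}$ and call AddRule$(res(R,Q))$.

**Algorithm 3** AddRule$(R)$, with ground resolution

1. For each $Q\in P$, execute the first of Lines 2–5 that applies, if any.
2. If $Q$ subsumes $R$, return.
3. If $R$ subsumes $Q$, delete $Q$ from $P$.
4. If $res(R,Q)$ is defined, call AddRule$(res(R,Q))$ and return.
5. If $res(Q,R)$ is defined, call AddRule$(res(Q,R))$, then AddRule$(R)$, and return.
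6. After the loop, insert $R$ into $P$.

**Example 1** Let $\mathcal B=\{p,q,r\}$. Present the states $\{r\}$, $\{p,q,r\}$, $\{p,q\}$, $\{p,r\}$ in this order, each with successor $\{p\}$. If older rules are scanned first, ground resolution outputs $p\leftarrow p\wedge q$ and $p\leftarrow\neg q\wedge r$. Naïve resolution outputs these two rules and also $p\leftarrow p\wedge r$, which it obtains through $P_{old}$. The programs differ, but their operators are equal.

### 3.2 Completeness and Soundness

Two properties can be read directly from the code of both versions.

* **(a)** A call on $R$ finds in $P$ a rule subsuming $R$, or inserts $R$ into $P$, or ends with a recursive call on a rule subsuming $R$. See Lines 1 and 3 of Algorithm 2, and Lines 2, 6 and 4–5 of Algorithm 3.
* **(b)** A rule is deleted from $P$ only by a call whose argument strictly subsumes it. See Line 2 of Algorithm 2 and Line 3 of Algorithm 3. In each case the preceding line excludes equality.

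**Theorem 1 (The operator learned by LF1T)** *Let $E\subseteq2^{\mathcal B}\times2^{\mathcal B}$, let $P_0$ be a ground program, and let $P$ be an output of* LF1T$(E,P_0)$ *with either naïve or ground resolution. Then, for every interpretation $I$,*

$$T_P(I)=T_{P_0}(I)\ \cup\bigcup_{J:\,(I,J)\in E}J. \tag{2}$$

*Proof* List the rules of $P_0$, followed by the arguments of all calls of AddRule in the order in which the calls begin, keeping repetitions. Every rule is listed before it enters $P$ or $P_{old}$. Hence the argument of a recursive call either repeats an earlier entry or is the resolution of two earlier entries. Call the remaining entries, which come from $P_0$ or from Line 2 of Algorithm 1, the *inputs*.

Fix $I$ and an atom $A$. Say that a rule *fires* if its head is $A$ and $I$ satisfies its body. Then $A$ belongs to the right side of (2) exactly when an input fires.

Suppose that $A\in T_P(I)$, and take the *first* entry that fires. It is not a repetition. It is not a resolution of earlier entries either: if $res(R,Q)$ upon $l$ fires, then $R$ fires when $I$ satisfies $l$, and otherwise $Q$ fires by (1). So it is an input.

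Conversely, suppose that an input fires. Among the firing entries with the *shortest* body, take the last one, $R$. Any entry subsuming $R$ fires and is no longer than $R$, so it equals $R$ and does not come later. Therefore $R$ is in the program at some moment, either initially or by (a). By (b) it is never deleted. Hence $A\in T_P(I)$. □

**Corollary 1 (Completeness and soundness of LF1T)** *If $E$ is deterministic, every output of* LF1T$(E,\emptyset)$*, with either naïve or ground resolution, is complete and sound for $E$.*

*Proof* For $(I,J)\in E$, equation (2) reads $T_P(I)=J$. This gives both properties. □

This is the main theorem of [4].

### 3.3 Background Theories

Equation (2) also shows exactly which ground initial programs are admissible.

**Corollary 2** *Let $E$ be deterministic and let $P_0$ be ground. An output of* LF1T$(E,P_0)$ *is complete and sound for $E$ if and only if $T_{P_0}(I)\subseteq J$ for all $(I,J)\in E$.*

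*Proof* For $(I,J)\in E$, equation (2) reads $T_P(I)=T_{P_0}(I)\cup J$. □

## 4 Termination

As in [4], completeness and soundness are properties of the output. We now show that an output is produced. For ground resolution some care is needed, because Line 5 calls AddRule on the same rule again.

Call a program *reduced* if none of its rules subsumes another. The empty program is reduced. We say that $P$ is *scanned as a list* if it is stored as a list that Algorithm 3 always traverses from the front. Deletions keep the order of the other rules, and insertions may be made anywhere.

**Theorem 2 (Termination of LF1T)** *With naïve resolution,* LF1T$(E,P_0)$ *always terminates. With ground resolution, it terminates if $P_0$ is reduced and $P$ is scanned as a list.*

*Proof* In Algorithm 2, each loop ranges over finitely many rules, and each recursive call has a shorter argument. This proves the first claim.

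In Algorithm 3 the program stays reduced, since Line 6 is reached only when $R$ is incomparable with every remaining rule. Consider a call on $R$ that starts with the list $P$. Let $D$ be the set of all rules that subsume a member of $P\cup\{R\}$. Let $k$ be the length of the longest initial segment of $P$ containing no rule subsumed by $R$.

Take a recursive call made by this call while it examines $Q$, and write $R',P',D',k'$ for its data. We show that

$$(|D'|,\,k',\,|b(R')|)<(|D|,\,k,\,|b(R)|)$$

lexicographically. As a call makes at most two recursive calls, termination follows.

The set $D$ is closed under deleting body literals. So all arguments and all stored rules stay in $D$ throughout the call, and $D'\subseteq D$. Moreover, since $P$ is reduced, a rule $X\in P$ that does not subsume $R$ subsumes no member of $D$ except itself. Thus $|D'|<|D|$ whenever such an $X$ lies outside $P'\cup\{R'\}$. There are three cases.

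1. *The recursive call is the second one in Line 5.* Then $R'=R$, and the call on $res(Q,R)$ has returned. Following its chain of final calls in (a) shows that $P'$ contains a rule subsuming $res(Q,R)$. This rule strictly subsumes $Q$, and $P'$ is reduced, so $Q\notin P'$. Since Line 2 did not apply to $Q$, we can take $X=Q$.
2. *It is the first recursive call, and Line 3 has deleted a rule $X$.* Then $X\notin P'$, and $X$ subsumes neither $R$ nor $Q$. Since $R'$ subsumes one of them, $X\ne R'$. Again $|D'|<|D|$.
3. *It is the first recursive call, and nothing has been deleted.* Then $P'=P$, and $R$ subsumes no rule up to and including $Q$. In Line 5, $R'$ subsumes $Q$, so $k'<k$. In Line 4, $R'$ strictly subsumes $R$, so $k'\le k$ and $|b(R')|<|b(R)|$. □

Neither hypothesis for ground resolution can simply be dropped. In the following examples all rules have head $p$, and we write only their bodies.

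**Example 2** Let $\mathcal B=\{p,q\}$ and $P_0=\emptyset$. Present $\{p\}$, $\{q\}$, $\{p,q\}$, each with successor $\{p\}$. The first two examples give $P=\{p\wedge\neg q,\ \neg p\wedge q\}$. Resolving the third with $p\wedge\neg q$ leads to a call on $p$. If this call examines $\neg p\wedge q$ first, it makes a call on $q$. If that call examines $p\wedge\neg q$ first, it makes a call on $p$ again. So a scan order that varies between calls can cause an infinite run.

**Example 3** Let $\mathcal B=\{p,q,r\}$ and $E=\{(\{q\},\{p\})\}$, and let $P_0$ be the non-reduced list $(r,\ p\wedge q\wedge r)$. Line 4 leads to a call on $\neg p\wedge q$. At Line 5 this makes a call on $q\wedge r$, which returns at once because $r$ subsumes it. The call on $\neg p\wedge q$ is then repeated with the same list, forever.

## 5 Related Work

### 5.1 The Original Proof

The algorithms and the statement of Corollary 1 are due to Inoue, Ribeiro and Sakama [4]. So is the observation that naïve resolution preserves the operator. They argue it for two rules of the form $R^I_A$ in the proof of their Corollary 1, and note that the argument can be repeated.

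Their proof for ground resolution goes through *theory-subsumption*, where $P'$ theory-subsumes $P$ if every rule of $P$ is subsumed by a rule of $P'$. It uses two assertions, neither of which holds in general:

* Theory-subsumption preserves completeness. This fails for $E=\{(\emptyset,\emptyset)\}$, $P=\emptyset$ and $P'=\{p\leftarrow\}$.
* The ground output theory-subsumes the naïve output. This fails in Example 1.

The proof in Section 3.2 uses neither assertion, so it also repairs this step.

### 5.2 Boolean Simplification and Theorem Proving

For a fixed head, a program is a formula in disjunctive normal form. Naïve resolution is then the merging step of Quine–McCluskey minimization [5, 6], and ground resolution is the dual of self-subsuming resolution [3]. Our case distinction on $l$ is the usual proof that resolution is sound.

These classical identities immediately verify a procedure that replaces one formula by an equivalent one at every step. AddRule is not literally such a procedure. Algorithm 3 deletes rules before their replacement is stored, and may recurse in between. Algorithm 2 resolves against rules that have already left $P$. A proof by preservation of equivalence must therefore carry an induction hypothesis through the recursion that accounts for pending arguments and for $P_{old}$. Choosing the first and the shortest firing entries removes that bookkeeping.

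The idea of considering everything ever derived and showing that minimal elements persist is borrowed from saturation theorem proving; see Bachmair and Ganzinger [2] and Waldmann *et al.* [12]. Our contribution is its use for LF1T. No result of that theory is needed.

### 5.3 Later Learning Algorithms

Subsequent work introduced a data structure based on binary decision diagrams [10], learning of prime implicants by specialization [9], and learning of multi-valued and nondeterministic systems [8]. See also Ribeiro's thesis [7]. We have compared our proof in detail only with that of [4] and with the equivalence argument above. We know of no simpler proof for Algorithms 2 and 3.

## 6 Conclusion and Future Work

The completeness and soundness of both versions of LF1T follow from two observations about a terminating run:

* The first rule that derives an atom from a state is an input.
* A shortest such rule remains in the output.

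The argument applies to any variant that creates new rules only by resolution and satisfies (a) and (b). Termination of the ground version is more sensitive, as Examples 2 and 3 show. It would be interesting to find an equally direct proof for initial programs containing variables, where body length no longer controls strict subsumption.
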